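# Stateless Federated Learning with Two Proximal Steps

Claude

*Autonomous unpublished manuscript*

**Abstract** Operator splitting gives federated learning (FL) two kinds of algorithms. `FedProx` keeps no per-user state, but in general it is exact only with diminishing step sizes. `FedPi` (Douglas-Rachford splitting) is exact and often converges linearly, but it stores a dual variable for every user. We show that, for convex problems satisfying an error bound, one extra proximal step can replace this state. In our algorithm `FedFade`, users store nothing and take two exact proximal steps per round, and the server stores four vectors. No smoothness or strong convexity is needed. If the dual solution is unique and `FedPi` reaches accuracy $\epsilon$ in $n$ rounds from every start within a prescribed radius, then `FedFade`, given $n$, reaches accuracy $O(\epsilon)$ in $n\cdot\mathrm{polylog}(1/\epsilon)$ rounds. It also solves every solvable convex piecewise linear-quadratic problem in $\mathrm{polylog}(1/\epsilon)$ rounds, up to a problem-dependent constant. The second step matters: in high dimension, a deterministic server that sees only averages of single proximal steps from a common point needs $\Omega(\epsilon^{-1/2})$ rounds on problems where `FedPi` contracts at a universal rate. Under bounded heterogeneity, we extend `FedFade` to users sampled afresh in each round.

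## 1 Introduction

Federated learning (FL) trains a shared model on data that remain with many users [1]. When the population is large, a user may take part only once, so algorithms for this setting should be *stateless*: they should not rely on anything stored for a particular user [2].

Malekmohammadi, Shaloudegi, Hu and Yu [3] identified several FL algorithms as operator splitting methods, and their analysis shows why statelessness is difficult. `FedProx` [4] starts all users from a common model. With a fixed step size it solves a regularized problem, and exactness requires the step size to diminish. (See [8] for a sharp trade-off between bias and conditioning for fixed local rules.) `FedSplit` [5] and `FedPi` [3, 6, 7] have the correct fixed points for every step size, but they carry one vector per user. So do `SCAFFOLD` [9] and `FedDR` [10]. Ryu [11] and Malitsky and Tam [12] proved a related barrier: a stationary splitting for $m$ monotone operators that uses each resolvent once must store $m-1$ vectors.

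In this work, we ask whether the *speed* of `FedPi` requires its memory. We compare algorithms problem by problem, because worst-case rates hide the issue. Accelerated `FedProx` with a small step size already has an $O(1/\epsilon)$ bound for Lipschitz losses [16], whereas `FedPi` converges linearly on problems such as the Lasso and support vector machines.

Our main contribution is `FedFade`, a stateless algorithm with two proximal steps per round. Under an error bound with constant $K$, it gains $S$ bits of accuracy in $O(KS^{5/2}\log(S+1))$ rounds (Theorem 1). When the dual solution is unique, $K$ can be taken to be twice the number of rounds in which `FedPi` uniformly halves its error. The error bound also holds for all solvable convex piecewise linear-quadratic problems, with no uniqueness assumption. We then prove an exponential gap between one and two proximal steps, for deterministic servers that see only averages (Theorem 2). Finally, we allow user sampling under bounded heterogeneity (Theorem 3).

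Several ingredients come from earlier work. Recomputing a correction from a broadcast point is the idea behind `DANE` [13], `Mime` [14] and SVRG [15], whose guarantees rely on smoothness. Our subproblems are those of the proximal method of multipliers [18] and of smoothing with a dual center [19], both of which store the dual variable. Homotopy smoothing [17] converges linearly on sharp problems, but its bound is polynomial in $1/\epsilon$ under quadratic growth.

The closest result in spirit is due to Davis and Jiang [20]. Their subgradient method also sweeps through geometric scales, and it needs $O(\log^3(1/\epsilon))$ oracle calls near a minimizer with quadratic growth and a smooth active manifold. We use the stronger proximal oracle. In return, our guarantee is global, allows constraints, needs no active manifold, and is tied to the speed of Douglas-Rachford splitting. The new step is a way to compress an improved dual variable back into a single vector.

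Section 2 fixes notation. Section 3 presents the error bound, the algorithm, its analysis and the lower bound. Section 4 treats sampling, and Sect. 5 lists what remains open.

## 2 Background

There are $m$ users with weights $\lambda_i>0$ summing to 1. User $i$ has a closed proper convex function $f_i:\mathbb R^d\to\mathbb R\cup\{\infty\}$, and the goal is to solve

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^m\lambda_if_i(x).\tag{1}$$

As in [3, 7], we equip $(\mathbb R^d)^m$ with the inner product $\langle w,z\rangle=\sum_i\lambda_iw_i^\top z_i$ and put $\mathsf f(w)=\sum_i\lambda_if_i(w_i)$. We identify $\mathbb R^d$ isometrically with the subspace $H=\{w:w_1=\dots=w_m\}$. Each $w$ splits as

$$w=\bar w+w^\perp,\qquad \bar w=\textstyle\sum_i\lambda_iw_i\in H,\quad w^\perp\in H^\perp .$$

For $\delta>0$, the Moreau envelope is $\mathsf M^\delta_{\mathsf f}(w)=\min_p\mathsf f(p)+\frac1{2\delta}\|p-w\|^2$, and the proximal map $\mathsf P^\delta_{\mathsf f}(w)$ is the minimizer. The operators $\partial\mathsf f$, $\mathsf P^\delta_{\mathsf f}$ and $\nabla\mathsf M^\delta_{\mathsf f}=(\mathrm{id}-\mathsf P^\delta_{\mathsf f})/\delta$ act on each user separately.

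We call $(p,g)$ a *pair* if $g\in\partial\mathsf f(p)$. Thus $g=\nabla\mathsf M^\delta_{\mathsf f}(w)$ iff $(w-\delta g,g)$ is a pair. The envelope is convex and $1/\delta$-smooth, so [21]

$$\mathsf M^\delta_{\mathsf f}(w')-\mathsf M^\delta_{\mathsf f}(w)-\langle\nabla\mathsf M^\delta_{\mathsf f}(w),w'-w\rangle\ge\tfrac\delta2\|\nabla\mathsf M^\delta_{\mathsf f}(w')-\nabla\mathsf M^\delta_{\mathsf f}(w)\|^2.\tag{2}$$

Let $X\subseteq H$ be the solution set of (1). The set of *dual solutions* is $U=\partial\mathsf f(x)\cap H^\perp$, which is the same closed convex set for every $x\in X$. **We assume throughout that $X$ and $U$ are nonempty and that proximal maps are computed exactly.** Let $u^\star$ be the element of $U$ with least norm, and fix $R>0$ with

$$R\ge\max\{\mathrm{dist}(0,X),\ \|u^\star\|\}.$$

The dual solution is unique if, for example, all but one of the $f_i$ are differentiable at a solution.

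`FedPi` iterates $\mathsf T=\frac12(\mathrm{id}+\mathsf R_H\mathsf R_{\mathsf f})$, where $\mathsf R_{\mathsf f}=2\mathsf P^1_{\mathsf f}-\mathrm{id}$ and $\mathsf R_Hw=\bar w-w^\perp$. We normalize its step size to 1. Any other step size $\eta$, including the best one, is covered by replacing $f_i$ with $\eta f_i$. Every $z$ equals $p+g$ for exactly one pair, and direct substitution gives

$$\mathsf Tz=\bar p+g^\perp,\qquad \|z-\mathsf Tz\|=\rho(p,g):=\big(\|p^\perp\|^2+\|\bar g\|^2\big)^{1/2}.\tag{3}$$

Hence the fixed point set of $\mathsf T$ is $Z=X+U$. The map $\mathsf T$ is firmly nonexpansive, and its iterates converge to a point of $Z$ [6, 21].

We also use Nesterov's fast gradient method. On an $L$-smooth convex function $\Psi$ with minimizer $\hat y$, $N$ steps from $y$ leave a gap of at most $2L\|y-\hat y\|^2/N^2$ [22]. If $\Psi$ is $\mu$-strongly convex and $N\ge4\sqrt{L/\mu}$, such a run halves the distance to $\hat y$. So $q\ge1$ consecutive runs return $y'$ with

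$$\Psi(y')-\Psi(\hat y)\le4^{-q}\,\tfrac\mu2\|y-\hat y\|^2.\tag{4}$$

## 3 Operator Splitting Without State

We first turn the speed of `FedPi` into a property of the problem. We then design a stateless algorithm that exploits this property, and show that single proximal steps cannot.

### 3.1 The Speed of `FedPi` as an Error Bound

**Definition 1** *Let $K\ge1$ and $\xi\ge0$. Problem (1) satisfies $\mathrm{EB}(K,\xi)$ if, for every pair with $K\rho(p,g)+\xi<R$, there are $x\in X$ and $v\in U$ such that*

$$\max\{\|\bar p-x\|,\ \|g^\perp-v\|\}\le K\rho(p,g)+\xi,\tag{5}$$

$$\langle p^\perp,v'-v\rangle\le0\quad\text{for all }v'\in U.\tag{6}$$

Condition (6) is automatic when the dual solution is unique. The slack $\xi$ lets us include problems on which `FedPi` converges sublinearly.

**Proposition 1** *Let $U=\{u^\star\}$ and $n\ge1$. Suppose that*

$$\mathrm{dist}(\mathsf T^nz,Z)\le\tfrac12\big(\mathrm{dist}(z,Z)+\xi\big)\quad\text{whenever }\mathrm{dist}(z,Z)\le2R.\tag{7}$$

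*Then $\mathrm{EB}(2n,\xi)$ holds.*

*Proof* The step lengths of `FedPi` are nonincreasing, so $\|z-\mathsf T^nz\|\le n\|z-\mathsf Tz\|$. Together with (7), this gives

$$\mathrm{dist}(z,Z)\le2n\|z-\mathsf Tz\|+\xi\quad\text{whenever }\mathrm{dist}(z,Z)\le2R.\tag{8}$$

Take a pair with $2n\rho+\xi<R$, where $\rho=\rho(p,g)$, and put $z=p+g$. The iterates of $z$ approach $Z$ in steps of length at most $\rho<R$. If $\mathrm{dist}(z,Z)>2R$, some iterate therefore has distance in $(R,2R]$, which contradicts (8).

So (8) applies to $z$, and $\mathrm{dist}(\mathsf Tz,Z)\le\mathrm{dist}(z,Z)\le2n\rho+\xi$. By (3) and orthogonality, this implies (5). □

A function is *piecewise linear-quadratic* (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. Linear and convex quadratic programs, the Lasso and support vector machines all have this form.

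**Proposition 2** *If every $f_i$ is PLQ, then $\mathrm{EB}(K,0)$ holds for some finite $K$.*

*Proof* For (5) we follow Robinson [25]. The set of pairs is a finite union of polyhedra [23, Proposition 12.30]. The image of each under $(p,g)\mapsto p^\perp+\bar g$ is closed. Hence there is $\rho_0>0$ such that any of these polyhedra containing a pair with $\rho<\rho_0$ also contains one with $\rho=0$.

By Hoffman's bound [24], there is then a constant $C$ with the following property. Every pair $(p,g)$ with $\rho(p,g)<\rho_0$ is within $C\rho(p,g)$ of a pair $(x,v)$ *in the same polyhedron* with $\rho(x,v)=0$. Such a pair has $x\in X$ and $v\in U$. So (5) holds with $K=\max\{1,C,R/\rho_0\}$.

For (6), note that $(x+t(p-x),\,v+t(g-v))$ is a pair for $t\in(0,1]$, and so is $(x,v')$. Monotonicity of $\partial\mathsf f$ gives $\langle p-x,\ v-v'+t(g-v)\rangle\ge0$. Let $t\to0$ and use $v-v'\in H^\perp$. □

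For convex PLQ functions the subdifferential sum rule needs no qualification [23], so $U$ is nonempty whenever $X$ is.

### 3.2 `FedFade` as `FedProx` with a Fading Correction

In `FedFade`, the server represents all $m$ dual variables by a single *anchor* $a\in\mathbb R^d$. The inputs are $K\ge1$ and a number of stages $S$. Put $h=1/(100K)$ and start with $a=0$. Stage $s=0,\dots,S-1$ proceeds as follows.

1. Set $\tau=2^{-s}h$, $\kappa=6(s+1)/h^2$ and $y_0=a$. The *correction* is $u=0$ if $s=0$, and $u=\nabla\mathsf M^{2\tau}_{\mathsf f}(a)$ otherwise.
2. For each level $j=0,\dots,s$, put $\delta_j=2^{-j}h$, $\sigma_j=\delta_j-\tau$ and
$$\Psi_j(y)=\mathsf M^{\delta_j}_{\mathsf f}(y+\sigma_ju)+\frac{\|y-y_j\|^2}{2\kappa\delta_j},\qquad y\in H.\tag{9}$$
Obtain $y_{j+1}$ from $y_j$ by $\lceil\log_4(384(s+1))\rceil$ consecutive runs of the fast gradient method on $\Psi_j$, each with $\lceil4\sqrt{\kappa+1}\rceil$ steps.
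3. Set $a\leftarrow y_{s+1}$.

The output is the last anchor. Note that $\Psi_j$ has strong convexity constant $\mu_j=1/(\kappa\delta_j)$ and smoothness constant $(\kappa+1)\mu_j$.

The correction is never stored, and one gradient of $\Psi_j$ costs one round. The server broadcasts $a$, the query point $y$ and the step sizes. User $i$ computes

$$u_i=\frac{a-\mathsf P^{2\tau}_{f_i}(a)}{2\tau},\qquad w_i=\mathsf P^{\delta_j}_{f_i}(y+\sigma_ju_i)-\sigma_ju_i,\tag{10}$$

with $u_i=0$ in stage 0, and returns $w_i$. Then

$$\nabla\Psi_j(y)=(y-\bar w)/\delta_j+\mu_j(y-y_j).$$

The server needs only the average $\bar w$. Between rounds it keeps $a$, $y_j$ and the two vectors of the fast gradient method.

**Why the correction fades**

Level 0 is essentially a step of the proximal method of multipliers, and it produces a new dual estimate. That estimate depends on $u$, so evaluating it takes one more proximal step than evaluating $u$. Repeating level 0 would make the local computation and the broadcast grow without bound.

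The remaining levels remove this dependence. Since $\sigma_s=0$, the dual estimate at the last level is a function of $y$ alone, and the old anchor can be discarded. The first term of $\Psi_s$ is the `FedProx` objective with an exponentially small step size, which may be very badly conditioned. We never minimize that term. We only keep its gradient small, and the error bound does the rest.

### 3.3 Convergence of `FedFade`

**Theorem 1** *Assume $\mathrm{EB}(K,\xi)$ and full participation. Let $S\ge1$ satisfy $2^{-S}R\ge8\xi$. Then `FedFade` uses $O(KS^{5/2}\log(S+1))$ rounds, with a universal implied constant, and its output satisfies*

$$\mathrm{dist}(a,X)\le2^{-S}R.$$

The proof rests on a lemma that compares the solution of a subproblem with an arbitrary pair. Its essential feature is that $\|\bar g\|^2$ and $\|\bar g'\|^2$ have the same coefficient, so errors add across levels instead of multiplying.

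**Lemma 1** *Let $\hat y$ minimize $\mathsf M^\delta_{\mathsf f}(\cdot+\sigma u)+\frac1{2\kappa\delta}\|\cdot-y\|^2$ over $H$, where $y\in H$, and put $g'=\nabla\mathsf M^\delta_{\mathsf f}(\hat y+\sigma u)$. For any pair $(p,g)$, with $e=y+\sigma u-p-\delta g$,*

$$\kappa\|\bar g'\|^2+\|(g'-g)^\perp\|^2\le\kappa\|\bar g\|^2+\frac{\|e^\perp\|^2}{\delta^2}+\frac{\|\bar e\|^2}{\kappa\delta^2}.\tag{11}$$

*Proof* Optimality gives $\hat y=y-\kappa\delta\bar g'$. Put $p'=\hat y+\sigma u-\delta g'$ and $\Delta=g'-g$. Then $(p',g')$ is a pair, and $p'-p=e-\delta\Delta-\kappa\delta\bar g'$. Monotonicity gives $\langle p'-p,\Delta\rangle\ge0$. Multiplying by $2/\delta$, we get

$$2\|\Delta\|^2+\kappa\big(\|\bar g'\|^2-\|\bar g\|^2+\|\bar\Delta\|^2\big)\le\tfrac2\delta\langle e,\Delta\rangle .$$

By Young's inequality on $H^\perp$ and on $H$, the right-hand side is at most

$$\frac{\|e^\perp\|^2}{\delta^2}+\|\Delta^\perp\|^2+\frac{\|\bar e\|^2}{\kappa\delta^2}+\kappa\|\bar\Delta\|^2.$$

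Cancelling terms proves (11). □

*Proof of Theorem 1* We show by induction that at the start of stage $s$, with $D=2^{-s}R$,

$$\mathrm{dist}(y_0,X)\le D,\qquad\|u-u^\star\|\le D.\tag{12}$$

For $s=0$ this follows from the choice of $R$. Assume (12) for some $s<S$. Then

$$\tau\|u^\star\|\le hD,\qquad\|\bar u\|\le D,\qquad\|u^\perp-u^\star\|\le D,\qquad\xi\le D/16.$$

Let $\hat y_j$ be the exact minimizer of $\Psi_j$, and let $(p_j,g_j)$ be the pair with

$$p_j+\delta_jg_j=\hat y_j+\sigma_ju.\tag{13}$$

Put $(p_{-1},g_{-1})=(x^\star,u^\star)$, where $x^\star\in X$ is nearest to $y_0$. We prove the following by induction on $j=0,\dots,s$:

$$\kappa\|\bar g_j\|^2\le6(j+1)D^2,\tag{14}$$

$$\mathrm{dist}(\bar p_j,X)\le D/8,\qquad\|g_j^\perp-u^\star\|\le\big(\sigma_j/\delta_j+\tfrac14\big)D,\tag{15}$$

$$\Psi_j(y_{j+1})-\Psi_j(\hat y_j)\le\delta_jD^2/128.\tag{16}$$

By the choice of $\kappa$, (14) implies $\|\bar g_j\|\le hD$. By strong convexity, (16) implies

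$$\|y_{j+1}-\hat y_j\|\le\sqrt\kappa\,\delta_jD/8.\tag{17}$$

*Step 1: the average gradient stays small.* Apply Lemma 1 to $\Psi_j$ and the pair $(p_{j-1},g_{j-1})$. For $j=0$,

$$e=(y_0-x^\star)+\sigma_0(u-u^\star)-\tau u^\star .$$

So $\|e^\perp\|\le2hD$ and $\|\bar e\|\le2D$. Since $\delta_0=h$ and $\kappa h^2\ge6$, the last two terms of (11) sum to at most $5D^2$.

For $j\ge1$, we have $\delta_{j-1}-\delta_j=\sigma_{j-1}-\sigma_j=\delta_j$. Hence (13) at level $j-1$ gives

$$e=(y_j-\hat y_{j-1})+\delta_j(g_{j-1}-u).$$

By the induction hypothesis and $\sqrt\kappa\ge8$,

$$\|e^\perp\|\le\tfrac94\delta_jD,\qquad\|\bar e\|\le\tfrac14\sqrt\kappa\,\delta_jD+2\delta_jD\le\tfrac12\sqrt\kappa\,\delta_jD.$$

The last two terms of (11) now sum to less than $6D^2$. As $\bar g_{-1}=0$, in both cases

$$\kappa\|\bar g_j\|^2+\|g_j^\perp-g_{j-1}^\perp\|^2\le6(j+1)D^2.\tag{18}$$

This proves (14).

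*Step 2: the error bound applies.* From (18) and $\|g_{j-1}^\perp-u^\star\|\le\frac54D$, we get the crude estimate

$$\delta_j\|g_j^\perp-u^\star\|\le2^{-j}\Big(\tfrac54+\sqrt{6(j+1)}\Big)hD\le3.7\,hD.$$

By (13),

$$p_j^\perp=\sigma_ju^\perp-\delta_jg_j^\perp=\sigma_j(u^\perp-u^\star)-\tau u^\star-\delta_j(g_j^\perp-u^\star).\tag{19}$$

Thus $\|p_j^\perp\|\le5.7\,hD$ and $\rho(p_j,g_j)\le6hD$. It follows that

$$K\rho(p_j,g_j)+\xi\le0.06D+D/16\le D/8<R.$$

Definition 1 now gives the first part of (15). It also gives $v\in U$ with $\|g_j^\perp-v\|\le D/8$ and $\langle p_j^\perp,v-u^\star\rangle\ge0$.

Since $u^\star$ has least norm in $U$, we have $\langle u^\star,v-u^\star\rangle\ge0$. Substituting (19) into $\langle p_j^\perp,v-u^\star\rangle\ge0$ therefore yields

$$\Big\langle\frac{\sigma_j}{\delta_j}(u^\perp-u^\star)+(v-g_j^\perp)-(v-u^\star),\ v-u^\star\Big\rangle\ge0.$$

By Cauchy-Schwarz, $\|v-u^\star\|\le(\sigma_j/\delta_j)D+D/8$. The triangle inequality gives the second part of (15).

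*Step 3: the inner solver is accurate enough.* Since $y_j-\hat y_j=\kappa\delta_j\bar g_j$, (14) gives

$$\tfrac{\mu_j}2\|y_j-\hat y_j\|^2=\tfrac12\kappa\delta_j\|\bar g_j\|^2\le3(s+1)\delta_jD^2.\tag{20}$$

Now (4), with $4^q\ge384(s+1)$, proves (16). The induction on $j$ is complete.

*Step 4: the new anchor.* At the last level, $\sigma_s=0$ and $\delta_s=\tau$. The next correction is $u^+=\nabla\mathsf M^\tau_{\mathsf f}(y_{s+1})$. Since $\nabla\Psi_s(\hat y_s)=0$, (2) and (16) give

$$\tfrac\tau2\|u^+-g_s\|^2\le\Psi_s(y_{s+1})-\Psi_s(\hat y_s)\le\tau D^2/128.$$

Hence

$$\|u^+-u^\star\|\le\|u^+-g_s\|+\|\bar g_s\|+\|g_s^\perp-u^\star\|\le\big(\tfrac18+h+\tfrac14\big)D\le D/2.$$

Also $\hat y_s=\bar p_s+\tau\bar g_s$, and $\sqrt\kappa\,\tau=2^{-s}\sqrt{6(s+1)}\le\sqrt6$. By (15) and (17),

$$\mathrm{dist}(y_{s+1},X)\le\big(\tfrac{\sqrt6}8+h^2+\tfrac18\big)D\le D/2.$$

This is (12) for $s+1$.

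Finally, stage $s$ has $s+1$ levels, each costing $O(K\sqrt{s+1}\log(s+2))$ rounds. Summing over $s<S$ gives the stated count. □

Taking $S=\lceil\log_2(R/\epsilon)\rceil$ and using Propositions 1 and 2, we obtain our main conclusion.

**Corollary 1** *Let $0<\epsilon\le R/4$. With full participation, `FedFade` finds a point within $\epsilon$ of $X$ in*

$$O\big(K\log^{5/2}(R/\epsilon)\,\log\log(R/\epsilon)\big)$$

*rounds in each of the following cases.*

1. *The dual solution is unique, $n$ rounds of `FedPi` halve the distance to $Z$ from every point within $2R$ of $Z$, and $K=2n$.*
2. *The dual solution is unique, $n$ rounds of `FedPi` bring every point within $2R$ of $Z$ to within $\epsilon/32$ of $Z$, and $K=2n$.*
3. *Every $f_i$ is PLQ, and $K$ is the constant of Proposition 2.*

Case 2 uses $\xi=\epsilon/16$ and does not assume that `FedPi` converges linearly. In case 3, $K$ is independent of $\epsilon$, but it can be large and can depend on $m$ and $d$.

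**An unknown error bound constant**

Suppose that $\mathrm{EB}(K_0,0)$ holds with $K_0$ unknown. Run `FedFade` repeatedly with $K=S=1,2,4,\dots$. The error bound remains true when $K$ increases, so every run with $K\ge M:=\max\{K_0,\log_2(R/\epsilon)\}$ is $\epsilon$-accurate. The first such run ends after $O(M^{7/2}\log(M+1))$ rounds in total.

### 3.4 `FedProx` as a One-Step Method

A *one-step method* chooses, in each round, a point $y\in\mathbb R^d$ and a step size $\delta>0$, and receives $\sum_i\lambda_i\mathsf P^\delta_{f_i}(y)$. Its queries and its output are arbitrary deterministic functions of the earlier answers, and its memory is unrestricted. This class contains `FedProx` and the algorithm `FedRP` of [3] with any step sizes. It also allows ergodic averaging, momentum and Anderson acceleration of the averaged models.

**Theorem 2** *Let $r\ge1$ and $d\ge5r+2$. For every one-step method with $r$ rounds, there is a problem with two equally weighted, 1-strongly convex users such that:*

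1. *$Z$ is a single point, $R=2$ is admissible, $\mathrm{EB}(44,0)$ holds, and every round of `FedPi` multiplies the distance to $Z$ by at most $\sqrt{1-44^{-2}}$;*
2. *the output of the method is at distance at least $1/(80r^2)$ from the solution.*

We use a resisting oracle for a maximum of affine functions, as in [26]; see [27] for proximal oracles. We add a direction along which the two users drift in opposite ways. This drift cancels in the average, and for large step sizes it hides the undiscovered affine pieces.

*Proof* Put

$$N=2r,\qquad\alpha=\frac1{3N^2(N+1)^{3/2}},\qquad c_j=\alpha(N+1-j),\qquad\Lambda=2\sum_{j=1}^Nc_j=\alpha N(N+1).$$

Let $e_0,e_1,\dots,e_N,e'_1,\dots,e'_N$ be orthonormal vectors, to be chosen later, and put $b_j^\pm=(e_j\pm e_j')/\sqrt2$. The two users hold

$$f_\pm(x)=\tfrac12\|x\|^2\pm\langle e_0,x\rangle+\max\Big\{\langle e_0,x\rangle^2,\ \max_{1\le j\le N}\Lambda\big(c_j-\langle b_j^\pm,x\rangle\big)\Big\}.$$

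Their subgradients at $x$ are

$$x+\big(\pm1+2\theta_0\langle e_0,x\rangle\big)e_0-\Lambda\sum_{j=1}^N\theta_jb_j^\pm,\tag{21}$$

where $(\theta_0,\dots,\theta_N)$ is a probability vector supported on the active pieces.

At $x^\star=\sqrt2\sum_jc_je_j$ all pieces are active. Choosing $\theta_0=0$ and $\theta_j=2c_j/\Lambda$ gives the opposite subgradients $u_\pm^\star=\pm(e_0-\sqrt2\sum_jc_je_j')$. So $x^\star$ is the solution. Moreover, $\|x^\star\|^2\le2\alpha^2N^3\le1$ and $\|u^\star\|^2=1+\|x^\star\|^2\le2$.

*The error bound.* Take a pair $(p,g)$ with residual $\rho$, and write $\pi=p-x^\star$ and $\omega=g-u^\star$. Let $E=\mathrm{span}\{b_j^+\}$, which is orthogonal to $e_0$ and to every $b_j^-$. By (21), $\omega_-$ and $\pi_-$ have the same component in $E$, while the component of $\omega_+$ in $E^\perp$ has norm at most $3\|\pi_+\|$.

We have $\frac12(\omega_+-\omega_-)=\bar g-\omega_-=\omega_+-\bar g$. Using the middle expression on $E$ and the last one on $E^\perp$, we get

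$$\|\omega^\perp\|\le\|\bar g\|+\big(\|\pi_-\|^2+9\|\pi_+\|^2\big)^{1/2}\le\rho+5\|\pi\|.$$

Strong convexity then gives

$$\|\pi\|^2\le\langle\bar\pi,\bar g\rangle+\langle p^\perp,\omega^\perp\rangle\le6\rho\|\pi\|+\rho^2.$$

Hence $\|\pi\|\le7\rho$ and $\|\omega^\perp\|\le36\rho$. For $z=p+g$ and $z^\star=x^\star+u^\star$, this implies $\|z-z^\star\|\le44\rho$. So $Z=\{z^\star\}$ and $\mathrm{EB}(44,0)$ holds. Firm nonexpansiveness gives $\|\mathsf Tz-z^\star\|^2\le\|z-z^\star\|^2-\rho^2$, which completes the first claim.

*One round reveals one direction.* Let $0\le k<N$. Suppose $y$ is orthogonal to $e_0$, to every $e'_j$, and to every $e_j$ with $j>k$. Put $\gamma=\delta/(1+\delta)$. By (21), the point $x=\mathsf P^\delta_{f_+}(y)$ satisfies

$$x=(1-\gamma)y-\gamma\big(1+2\theta_0\langle e_0,x\rangle\big)e_0+\gamma\Lambda\sum_{j=1}^N\theta_jb_j^+.$$

Thus $|\langle e_0,x\rangle|=\gamma/(1+2\gamma\theta_0)\ge\gamma/3$, and $\langle b_j^+,x\rangle=\gamma\Lambda\theta_j$ for $j>k$.

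Suppose that $\theta_j>0$ for some $j\ge k+2$, so that piece $j$ is active. Comparing it with the quadratic piece gives

$$\gamma^2\le9\Lambda c_j\le9\Lambda\alpha N=\frac1{N^2(N+1)^2}.$$

Comparing it with piece $k+1$ gives $c_{k+1}-\gamma\Lambda\theta_{k+1}<c_j\le c_{k+1}-\alpha$. This forces $\gamma>\alpha/\Lambda=1/(N(N+1))$, a contradiction.

The reflection that negates $e_0$ and all $e'_j$ fixes $y$ and exchanges $f_+$ and $f_-$. The answer to the query is therefore

$$(1-\gamma)y+\frac{\gamma\Lambda}{\sqrt2}\sum_{j=1}^{k+1}\theta_je_j.\tag{22}$$

The coefficients $\theta_1,\dots,\theta_N$ are determined by the unique proximal point. By orthogonal invariance, they depend only on $\gamma$ and $\langle e_1,y\rangle,\dots,\langle e_k,y\rangle$.

*The resisting oracle.* On receiving query $t$, choose a unit vector $e_t$ orthogonal to the first $t$ queries and to $e_1,\dots,e_{t-1}$. Answer by (22) with $k=t-1$. After the output is announced, choose all remaining vectors orthonormal, and orthogonal to $e_1,\dots,e_r$, the queries and the output. This is possible because $d\ge(2N+1)+(r+1)$.

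All answers are correct for the resulting problem. The output is orthogonal to $e_{r+1},\dots,e_N$, so its squared error is at least

$$2\sum_{j>r}c_j^2\ge\tfrac23\alpha^2r^3\ge\frac1{(80r^2)^2}.\qquad\square$$

### 3.5 Comparison

Table 1 compares the three approaches on the class of problems described in the first part of Theorem 2.

**Table 1** Worst-case rounds needed to reach distance $\epsilon$, with the dimension unrestricted

| Algorithm | Proximal steps per round | State per user | Rounds |
|---|---|---|---|
| Any one-step method | 1 | none | $\Omega(\epsilon^{-1/2})$ |
| `FedPi` | 1 | one vector | $O(\log\frac1\epsilon)$ |
| `FedFade` | 2 | none | $O(\log^{5/2}\frac1\epsilon\,\log\log\frac1\epsilon)$ |

There is no conflict with the memory bounds of [11, 12]. `FedFade` uses each proximal map twice, and its parameters change over time.

## 4 Sampling

A user who has never participated can evaluate (10) from the broadcast alone. We can therefore replace the full average by an average over $B$ users, drawn independently in each round with probabilities $\lambda_i$.

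As the inner solver we use the multi-stage accelerated method of Ghadimi and Lan [28], which stores a constant number of vectors. It has the following guarantee. Let $\Psi$ be $L$-smooth and $\mu$-strongly convex, with unbiased stochastic gradients of variance at most $V$, and let $\Gamma_0$ be a known bound on the initial gap. Then the expected gap is at most $\Gamma$ after

$$O\big(\sqrt{L/\mu}\,\log(2+\Gamma_0/\Gamma)+V/(\mu\Gamma)\big)\tag{23}$$

stochastic gradients.

**Theorem 3** *Assume $\mathrm{EB}(K,\xi)$. Let $f_i=\varphi+\ell_i$, where $\varphi$ is a common closed proper convex function and each $\ell_i$ is convex and $G$-Lipschitz. Let $S\ge1$ and $\epsilon=2^{-S}R\ge8\xi$. Given $K$, $R$ and $G$, sampled `FedFade` finds a point within $\epsilon$ of $X$ with probability at least $0.9$, using*

$$O\Big(KS^{5/2}\log(2KS)+\frac{K^2G^2S^4}{B\epsilon^2}\Big)$$

*rounds.*

*Proof* For every $x$, we have $\mathsf P^\delta_{f_i}(x)=\mathsf P^\delta_\varphi(x-\delta\ell')$ for some subgradient $\ell'$ of $\ell_i$. Hence $\|\nabla\mathsf M^\delta_{f_i}(x)-\nabla\mathsf M^\delta_\varphi(x)\|\le G$.

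In particular, every $u_i$ is within $G$ of the common vector $u_\varphi=\nabla\mathsf M_\varphi^{2\tau}(a)$, where we take $u_\varphi=0$ in stage 0. Since $\sigma_j\le\delta_j$,

$$\big\|\nabla\mathsf M^{\delta_j}_{f_i}(y+\sigma_ju_i)-\nabla\mathsf M^{\delta_j}_\varphi(y+\sigma_ju_\varphi)\big\|\le2G.$$

So the sampled gradient of $\Psi_j$ is unbiased and has variance at most $V=4G^2/B$.

At level $j$ of stage $s$, with $D=2^{-s}R$, run the inner solver with

$$\Gamma_0=3(\kappa+1)(s+1)\delta_jD^2,\qquad\Gamma=\frac{\delta_jD^2}{1280S^2}.$$

The proof of Theorem 1 uses the inner solver only through (16). Condition on any history in which (16) held at all earlier levels and stages. Then (20) holds at the current level, so $\Gamma_0$ bounds the initial gap. By Markov's inequality, (16) fails with conditional probability at most $1/(10S^2)$. There are at most $S^2$ levels in total, so all succeed with probability at least $0.9$.

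By (23), each level costs $O(\sqrt\kappa\log(2KS)+\kappa S^2G^2/(BD^2))$ rounds. Summing with $\kappa=O(K^2S)$ and $\sum_{s<S}4^s/R^2\le\epsilon^{-2}$ finishes the proof. □

The bound has no explicit dependence on $m$, and it does not require any user to participate twice.

## 5 Conclusions

For convex problems with a unique dual solution, we showed that the dual variables of `FedPi` can be replaced by one anchor and one extra proximal step, at a polylogarithmic cost in rounds. The same algorithm solves all solvable convex PLQ problems in polylogarithmically many rounds, and it tolerates user sampling under bounded heterogeneity. Deterministic one-step methods can be exponentially slower.

Several questions remain. We do not know whether a constant number of proximal steps can match `FedPi` when the dual solution is not unique and condition (6) fails. We also do not know whether the exponent $5/2$ can be lowered, or whether Theorem 2 extends to randomized servers. Our analysis assumes exact proximal maps and uses step sizes proportional to the target accuracy. Inexact local solvers and an empirical evaluation are left for future work.
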